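# Costly Circuits, Paired Matchings: A 0.65-Approximation for Circuit Switch Scheduling with Direct Routing

Claude

*Autonomous unpublished manuscript*

## Abstract

A circuit switch serves a traffic matrix through a sequence of matchings, and each matching costs a fixed reconfiguration delay. We study the offline problem of delivering as much traffic as possible in a given window, using direct routes only. To our knowledge, the best previous approximation factor is $1-1/e-\epsilon$, about $0.632$. We give a deterministic polynomial-time algorithm with factor $0.65$ for every traffic matrix, delay and window. It rounds one linear program in two ways, and we show that whatever hurts one rounding helps the other. The polynomial has very large degree, so the result concerns approximability rather than practice. We also prove that the problem has no polynomial-time approximation scheme unless P = NP.

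## 1 Introduction

Optical and wireless circuit switches offer data centers high bandwidth at low cost, but they carry nothing while their connections are being changed. A hybrid network therefore sends what it can through the circuit switch and leaves the remainder to a slower packet switch. For each time window, the scheduler must decide how many matchings to use, which ones, and for how long.

Bojja Venkatakrishnan, Alizadeh and Viswanath [1] formulated this as throughput maximization and showed that the objective is submodular. Their main theorem says that a greedy algorithm, Eclipse, obtains a $1-e^{-(1-\epsilon)}$ fraction of the optimum when no demand exceeds roughly an $\epsilon$ fraction of the window. Schwartz, Singh and Yazdanbod [2] removed the condition on the demands and obtained $1-1/e-\epsilon$ for every fixed $\epsilon>0$.

For general monotone submodular maximization under a budget, improving on $1-1/e$ is NP-hard [3]. It is natural to ask whether switch scheduling inherits this limit. We show that it does not.

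### 1.1 Our Contributions

Our main result is a deterministic polynomial-time **$0.65$-approximation** for offline scheduling with direct routing (Theorem 2). It assumes nothing about the sizes of the demands or the delay. It holds for real durations and also for durations restricted to integers.

The algorithm, called Tandem, uses two properties of a switch that submodularity does not capture. First, two configurations can be chosen jointly, because a bipartite multigraph of maximum degree two splits into two matchings. Second, all links of a configuration share one duration, so all links rank the configurations in the same order.

We also show that the problem is **APX-hard**, even when all demands lie in $\{0,1,2\}$ and at most two configurations fit in the window (Theorem 3).

Section 2 gives the model and reviews earlier work. Section 3 presents the algorithm, Section 4 states the hardness result, and Section 5 lists open questions. The proofs are in the appendices.

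## 2 System Model

We use the direct-routing model of [1]. Write $[n]=\{1,\dots,n\}$ and $x^+=\max(x,0)$.

### 2.1 Switch Model

The switch has $n$ inputs and $n$ outputs. A *link* $uv$ consists of an input $u$ and an output $v$. A *configuration* is a permutation matrix $P$ held for a duration $\alpha$, during which each link of $P$ can carry $\alpha$ units. Each configuration also costs a delay $\delta\ge0$. The window has length $W$.

### 2.2 Traffic Demand

The demand is a known nonnegative $n\times n$ matrix $T$. The numbers $T_{uv}$, $\delta$ and $W$ are rational and given in binary. We do not bound the entries, the line sums or the sparsity of $T$.

### 2.3 The Scheduling Problem

We choose an integer $k$, permutation matrices $P_j$ and real durations $\alpha_j\ge0$ to

$$
\text{maximize }\ \Big\|\min\Big(\sum_{j=1}^k\alpha_jP_j,\;T\Big)\Big\|_1
\quad\text{subject to }\ \sum_{j=1}^k(\alpha_j+\delta)\le W .
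$$

The minimum and the norm are entrywise. The objective is the *throughput*, and its maximum is $\mathtt{OPT}$. In the *integer version*, $\delta$, $W$ and all durations are integers. Partial matchings may be used freely, since completing them cannot reduce throughput.

### 2.4 Related Work

The closest results are [1] and [2]. The algorithm of [2] is greedy when $\delta/W$ is small. Otherwise it enumerates durations, solves a linear program and samples the matchings independently. The analysis of that step rests on an inequality of Andelman and Mansour [4]. We keep the enumeration and the independent sampling, and our Proposition 1 refines that inequality. Minimizing the time needed to serve all demand is a different objective, studied for example in [5].

Our second rounding starts from a standard method for configuration linear programs: each agent samples a bundle, and conflicts are resolved item by item [6, 7]. The constant $1-2/e^2$ for an item of capacity two is also known [8]. Taking the better of two complementary roundings is familiar from MAX SAT [9]. What we add is the pairing of configurations of adjacent durations, and a link-by-link comparison of its losses with the gains of independent sampling.

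The factor $1-1/e$ has been exceeded in neighboring problems, but those results do not cover ours. Feige and Vondrák [10] exceeded it for submodular welfare with demand queries; see [11] for recent progress. Here, an input's value for a set of (output, configuration) pairs is not submodular: with unit demands and durations it is a matching number. Katz-Rogozhnikov and Sviridenko [12] obtained $0.669$ for planar three-index assignment, where each link is used once. Our links can collect service from many configurations.

## 3 Direct Routing

Suppose for now that durations $\alpha_1\ge\dots\ge\alpha_k>0$ are given. We call their indices *slots*. The task is to put a matching in each slot.

### 3.1 Intuition

Take equal durations, and a link whose demand fills exactly one slot. A fractional solution may place this link in every slot with probability $1/k$. If the matchings are sampled independently, the link is served with probability about $1-1/e$.

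Alternatively, each input can sample its whole sequence of destinations. No link is then served redundantly, but inputs collide at the outputs. If the number of requests for an output in a slot is Poisson with mean one, a $1-1/e$ fraction again survives.

Now treat two slots as one block, and let each output accept any two requests made in the block. The accepted requests can always be rearranged into two matchings. In the Poisson case, the surviving fraction rises to $1-2/e^2\approx0.729$.

Three things can spoil this gain:

- A link may request both slots of a block, which makes collisions more severe.
- Rearrangement may move a large request into the shorter slot.
- A slot at either end of the order may have no partner.

We show that these losses are substantial only if the link's traffic comes in pieces smaller than its demand, or is concentrated on a few slots. In both situations, independent sampling does better than $1-1/e$.

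### 3.2 Fractional Schedules

An *itinerary* is a map $\sigma:[k]\to[n]$ naming an output for each slot. It gives output $v$ the time $S_\sigma(v)=\sum_{j:\sigma(j)=v}\alpha_j$.

A *fractional schedule* assigns to each input $u$ a distribution $\mu_u$ on itineraries, such that for every slot $j$ the matrix

$$x_j(u,v)=\Pr_{\sigma\sim\mu_u}[\sigma(j)=v]$$

is doubly stochastic. Its value is

$$Z=\sum_{u,v}\mathbb E_{\sigma\sim\mu_u}\min\big(T_{uv},S_\sigma(v)\big).$$

Every ordinary schedule with these durations is a fractional schedule whose value equals its throughput.

If $u$ draws $\sigma$ and $\sigma(j)=v$, we say that link $uv$ makes a *request* in slot $j$. Its *weight* is

$$w_j(uv)=\alpha_j\min\big(1,\;T_{uv}/S_\sigma(v)\big).$$

Set $w_j(uv)=0$ when $\sigma(j)\ne v$. Then

$$
w_j(uv)\le\alpha_j,\qquad \sum_jw_j(uv)\le T_{uv},\qquad Z=\sum_{u,v,j}\mathbb E\,w_j(uv).
\tag{1}
$$

**Independent rounding.** Write each $x_j$ as a convex combination of permutation matrices, by the Birkhoff–von Neumann theorem. Sample $P_j$ from this combination, independently for each $j$.

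**Paired rounding.**

1. With equal probability, partition the slots as $\{1,2\},\{3,4\},\dots$ or as $\{1\},\{2,3\},\{4,5\},\dots$. A leftover last slot is a block by itself.
2. Each input $u$ independently draws an itinerary from $\mu_u$.
3. For each block $B$, each output accepts the $|B|$ heaviest requests it receives in $B$, or all of them if there are fewer.
4. In a one-slot block, the accepted requests form a matching. In a two-slot block, they form a bipartite multigraph of maximum degree two. Split it into two matchings by alternating along its paths and even cycles. A fair coin decides which matching gets which slot.

Neither rounding changes the durations. Let $\mathtt{IND}$ and $\mathtt{PAIR}$ be their throughputs.

**Theorem 1.** *For any durations and any fractional schedule of value $Z$,*

$$\tfrac{29}{40}\,\mathbb E[\mathtt{IND}]+\tfrac{11}{40}\,\mathbb E[\mathtt{PAIR}]\ \ge\ 0.6504\,Z .$$

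### 3.3 Algorithm

> **Algorithm 1: Tandem**
>
> **Input:** $T$, $\delta$, $W$.
>
> 1. Form the list of duration vectors given by Proposition 5.
> 2. For each vector, compute a fractional schedule of maximum value (Proposition 6).
> 3. Apply both roundings, derandomized by conditional expectations.
>
> **Output:** the schedule of largest throughput found, or the empty schedule if the list is empty.

#### 3.3.1 Complexity

The list has polynomial size. Each vector in it has at most $n^2$ entries, with only a constant number of distinct values. For such a vector, the best fractional schedule is found by a linear program of polynomial size. The constant is large and appears in the exponent of the running time. We have not tried to reduce it.

#### 3.3.2 Approximation Guarantee

**Theorem 2.** *For every instance of the offline direct-routing problem of Section 2.3, Tandem computes in deterministic polynomial time a feasible schedule with throughput at least $0.65\,\mathtt{OPT}$. The same holds for the integer version.*

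Theorems 1 and 2 are proved in Appendix A.

## 4 Hardness

The problem was known to be NP-hard [1, 2, 5]. The next theorem shows that a constant loss is unavoidable unless P = NP.

**Theorem 3.** *There is a constant $\rho<1$ for which approximating $\mathtt{OPT}$ within a factor $\rho$ is NP-hard. This holds with real or integer durations, even if $T_{uv}\in\{0,1,2\}$, $\delta=4$ and $W=11$.*

The proof, in Appendix B, builds instances whose near-optimal schedules must use two almost disjoint matchings with durations close to $2$ and $1$. It is in the spirit of Frieze's hardness proof for disjoint perfect matchings [13].

## 5 Final Remarks

Unless P = NP, the best polynomial-time factor for direct routing is at least $0.65$ and is bounded away from $1$. Its value remains open, as does the integrality gap of fractional schedules.

We report no experiments, and Tandem is not a practical replacement for Eclipse. It would be useful to exceed $1-1/e$ with an algorithm of comparable speed. Our analysis also does not extend to indirect routing, where the order of the configurations matters.

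## Appendix A: Direct Routing – Proofs

### A.1 Proof of Theorem 1

One inequality underlies the analysis of both roundings.

**Proposition 1.** *Let $\xi_1,\xi_2,\dots$ be finitely many independent random variables in $[0,1]$, with $z=\sum_i\mathbb E\xi_i\in(0,1]$. Put*

$$h_i=\mathbb E\min(\xi_i,1-\xi_i),\qquad q_i=\mathbb E(2\xi_i-1)^+,\qquad p_i=q_i+2h_i,$$

*and let $H=\sum_ih_i$, $Q=\sum_ip_iq_i$, $a=H/z$ and $c=\sqrt Q/z$. Then*

$$
\mathbb E\min\Big(1,\sum_i\xi_i\Big)\ \ge\ 1-(1+H)e^{-z-H-Q/2}\ \ge\ z\Big(1-(1+a)e^{-1-a-c^2/2}\Big).
\tag{2}
$$

*Proof.* Since $\mathbb E\xi_i=q_i+h_i$, we have $\sum_iq_i=z-H$ and $\sum_ip_i=z+H$.

Round each $\xi_i$ independently to a neighboring point of $\{0,\frac12,1\}$, preserving its conditional mean. The result is $1$ with probability $q_i$ and $\frac12$ with probability $2h_i$. By Jensen's inequality,

$$\mathbb E\Big(1-\sum_i\xi_i\Big)^+\le R:=\prod_i(1-p_i)+\sum_ih_i\prod_{j\ne i}(1-p_j).$$

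To bound $R$ we may assume, by continuity, that every $p_i<1$. Using $H\ge h_i$,

$$
\begin{aligned}
R&=\Big(1+H+\sum_i\frac{h_ip_i}{1-p_i}\Big)\prod_i(1-p_i)\\
&\le(1+H)\prod_i(1-p_i)\Big(1+\frac{h_ip_i}{(1+h_i)(1-p_i)}\Big)
=(1+H)\prod_i\Big(1-\frac{p_i}{1+h_i}\Big).
\end{aligned}
$$

For $0\le s<1$ we have $-\ln(1-s)\ge 2s/(2-s)$. Hence

$$-\ln\Big(1-\frac{p_i}{1+h_i}\Big)\ge\frac{2p_i}{2-q_i}\ge p_i+\frac{p_iq_i}2 .$$

Summing over $i$ proves the first inequality in (2).

For the second, $p_i\le z+H$ gives $Q\le(z+H)(z-H)$, so $a^2+c^2\le1$. Define

$$g(s)=(1+a)s-\ln(1+as)+c^2s^2/2 .$$

For $s\ge0$ we have $g'\ge1$ and $g''\le a^2+c^2\le1$. So $1-e^{-g}$ is concave, and it vanishes at $0$. Thus $1-e^{-g(z)}\ge z(1-e^{-g(1)})$, as required. ∎

We use the following constants:

$$
\begin{aligned}
\kappa&=1-2e^{-2}=0.72932\ldots, & d_1&=e^{-2}=0.13533\ldots,\\
d_2&=\tfrac3{4e}-e^{-2}=0.14057\ldots, & d_3&=\tfrac1{2e}-e^{-2}=0.04860\ldots,\\
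D&=\tfrac12(d_1+d_2+d_3)=0.16225\ldots. &&
\end{aligned}
$$

**Proposition 2.** *Let $N$ be a sum of independent variables with values in $\{0,1,2\}$. Let $m=\mathbb EN$, and let $b$ be the expected number of summands equal to $2$.*

1. *If $m\le2$, then $\mathbb E\min(N,2)\ge\kappa m-2d_1b$.*
2. *If $m\le1$ and $b=0$, then $\frac12\mathbb E\min(N,2)\ge(\kappa-2d_2)m$.*
3. *If $m\le1$ and $b=0$, then $\mathbb E\min(N,1)\ge(\kappa-2d_3)m$.*

*Proof.* Assume $m>0$. For parts 1 and 2, apply Proposition 1 to the halved summands. Then $z=m/2$ and $a=1-2b/m$.

The function $(1+a)e^{-1-a}$ is concave on $[0,1]$, so it lies below its tangent at $1$, which is $2e^{-2}+e^{-2}(1-a)$. The last bound in (2) now gives part 1.

If $b=0$, then $H=m/2$, and the middle bound in (2) gives $\mathbb E\min(N,2)\ge2-(2+m)e^{-m}$. The right side is concave in $m$ and vanishes at $0$, so it is at least $(2-3/e)m$ for $m\le1$. This is part 2, because $\kappa-2d_2=1-\frac3{2e}$.

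For part 3, apply (2) to the summands themselves. Here $a=0$, and $\kappa-2d_3=1-1/e$. ∎

We analyze paired rounding one level $t\ge0$ at a time. Define

$$\ell(t)=|\{j:\alpha_j>t\}|,\qquad J_{uv}(t)=\{j:w_j(uv)>t\}\subseteq[\ell(t)].$$

Define the *charge* of a set $J\subseteq[\ell(t)]$ by

$$\lambda_t(J)=d_1\,\big|\{j:\ j,j+1\in J\}\big|+d_2\mathbf 1[\ell(t)\in J]+d_3\mathbf 1[1\in J].$$

An accepted request of weight $w$ that ends up in slot $i$ receives *credit* $\min(w,\alpha_i)$. Let $C$ be the total credit. The accepted requests of a link occupy distinct slots, and by (1) their weights sum to at most its demand. Hence $\mathtt{PAIR}\ge C$.

**Proposition 3.**

$$\mathbb E\,C\ \ge\ \sum_{u,v}\mathbb E\Big[\kappa\sum_jw_j(uv)-\int_0^\infty\lambda_t(J_{uv}(t))\,dt\Big].$$

*Proof.* Write each credit as $\int_0^\infty\mathbf 1[w>t]\,\mathbf 1[\alpha_i>t]\,dt$. Fix the partition, a block $B$, an output $v$ and a level $t$. Let

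$$N=\sum_u|J_{uv}(t)\cap B| .$$

The summands are independent, and each slot contributes at most $1$ to $\mathbb EN$. Since $v$ prefers heavier requests, it accepts exactly $\min(N,|B|)$ requests of weight above $t$ in this block. There are three cases in which $N$ can be nonzero.

- $B=\{j,j+1\}$ and $t<\alpha_{j+1}$. The expected credit at this level is $\mathbb E\min(N,2)$, and part 1 of Proposition 2 applies.
- $B=\{j,j+1\}$ and $\alpha_{j+1}\le t<\alpha_j$, so that $j=\ell(t)$. Only slot $j$ contributes to $N$. An accepted request ends up in slot $j$ with probability $\frac12$, and part 2 applies.
- $B=\{j\}$ and $t<\alpha_j$. Part 3 applies.

The three bounds are linear in $m$ and $b$. We therefore get a lower bound on the expected credit by counting $\kappa$ for each element of each $J_{uv}(t)$ and making these deductions:

- $2d_1$ for each two-slot block contained in $J_{uv}(t)$;
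- $2d_2$ if $\ell(t)\in J_{uv}(t)$ and $\ell(t)$ is the first slot of a two-slot block;
- $2d_3$ for each one-slot block contained in $J_{uv}(t)$.

Now average over the two partitions. Each pair $\{j,j+1\}$ is a block in exactly one of them. If $k\ge2$, slots $1$ and $k$ are each alone in exactly one partition, and no other slot is ever alone. If $k\in J_{uv}(t)$, then $\ell(t)=k$, the second deduction does not occur, and the term $d_2$ of $\lambda_t$ covers the average deduction $d_3$ for slot $k$. If $k=1$, the deduction is $2d_3\le d_2+d_3$.

In all cases the average deduction is at most $\lambda_t(J_{uv}(t))$. Integrating over $t$ completes the proof. ∎

From now on, fix a link $uv$ with $\mathbb E\sum_jw_j(uv)>0$. Other links contribute nothing to $Z$ or to the bound in Proposition 3. Measure weights, durations and levels in units of $T_{uv}$, and drop $uv$ from the notation. Then $\sum_jw_j\le1$ always.

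Let $\xi_1,\dots,\xi_k$ be *independent* variables, with $\xi_j$ distributed as $w_j$. Define $z,p_j,q_j,H,Q,a,c$ from them as in Proposition 1, and put

$$\Lambda=\mathbb E\int_0^\infty\lambda_t(J(t))\,dt .$$

The next statement bounds the loss $\Lambda$ of paired rounding by the two quantities that improve (2).

**Proposition 4.** *We always have $\Lambda\le(d_2+d_3)z$. If $H+\sqrt Q<z$, then $\Lambda\le D(H+\sqrt Q)$.*

*Proof.* A nonempty set $J$ contains at most $|J|-1$ adjacent pairs, so

$$
\lambda_t(J)\le d_1(|J|-1)+d_2+d_3\le(d_2+d_3)|J| .
\tag{3}
$$

Since $\mathbb E\int|J(t)|\,dt=z$, the first claim follows.

Suppose that $H+\sqrt Q<z$. If $k=1$ or $\alpha_2\le\frac12$, then $q_j=0$ for all $j\ge2$. This gives $\sqrt Q\ge q_1=z-H$, a contradiction. Therefore

$$
\ell(t)\ge2\quad\text{for all }t\le\tfrac12 .
\tag{4}
$$

For an outcome $w$, let $M=\max_jw_j$. Call a level $t$ *central* if $1-M<t<M$. At a central level, $J(t)$ is a singleton, because all weights other than the largest are at most $1-M$.

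*Noncentral levels.* If $t$ is not central and $J(t)\ne\emptyset$, then $t<M$ and $t\le1-M$, so $t<\frac12$. By (4), a singleton then has charge at most $d_2\le D$. If $|J|\ge2$, the first inequality in (3) gives $\lambda_t(J)\le2D+d_1(|J|-2)\le D|J|$. Moreover,

$$\int_{\text{noncentral}}|J(t)|\,dt=\sum_jw_j-(2M-1)^+=\sum_j\min(w_j,1-w_j).$$

So noncentral levels contribute at most $DH$ to $\Lambda$.

*Central levels.* For $t<\frac12$, the levels $t$ and $1-t$ are central, with $J=\{j\}$, exactly when $w_j>1-t$. Let $\pi_j(t)=\Pr[w_j>1-t]$. Central levels contribute $\int_0^{1/2}\langle f(t),\pi(t)\rangle\,dt$ to $\Lambda$, where

$$f(t)=2d_3\mathbf e_1+d_2\mathbf e_{\ell(t)}+d_2\mathbf e_{\ell(1-t)} .$$

Here $\mathbf e_j$ is the $j$th unit vector and $\mathbf e_0=0$. By (4), $\ell(t)\ne1$, so

$$\|f(t)\|_2^2\le\max\{4d_3^2+4d_2^2,\ (2d_3+d_2)^2+d_2^2\}<0.09<4D^2 .$$

Also $\pi_j(t)\le\mathbb E\min(1,2w_j)=p_j$ and $\int_0^{1/2}\pi_j(t)\,dt=q_j/2$. Hence $\int_0^{1/2}\|\pi(t)\|_2^2\,dt\le Q/2$. By Cauchy–Schwarz, central levels contribute at most $\sqrt{2D^2}\sqrt{Q/2}=D\sqrt Q$. ∎

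*Proof of Theorem 1.* Let $y=\min(1,a+c)$. We first show that

$$
a-\ln(1+a)+\frac{c^2}2\ \ge\ \psi(y):=\frac{y^2}{4+y}.
\tag{5}
$$

Put $\theta=2y/(4+y)$. The inequality $\ln s\le s-1$ at $s=(1-\theta)(1+a)$ gives

$$a-\ln(1+a)\ge\theta a+\theta+\ln(1-\theta)\ge\theta a-\frac{\theta^2}2-\frac{\theta^3}{3(1-\theta)} .$$

Also $c^2/2\ge\theta c-\theta^2/2$. The left side of (5) is therefore at least

$$\theta y-\theta^2-\frac{\theta^3}{3(1-\theta)}=\psi(y)+\frac{y^3}{(4+y)^2}\Big(1-\frac8{3(4-y)}\Big)\ge\psi(y).$$

Under independent rounding, the service times $\alpha_jP_j(u,v)$ are independent, and each stochastically dominates $\xi_j$. By (2) and (5), the link delivers at least $zF(y)$ in expectation, where

$$F(y)=1-e^{-1-\psi(y)} .$$

On $[0,1]$ we have $\psi''\ge\frac{32}{125}>(\frac9{25})^2\ge(\psi')^2$, so $F$ is convex. At $y=\frac25$,

$$F=1-e^{-57/55}=0.64525\ldots,\qquad F'=\tfrac{21}{121}e^{-57/55}=0.06156\ldots .$$

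The tangent at this point gives $F(y)\ge0.6206+0.0615\,y$ on $[0,1]$.

The link's term in Proposition 3 is $\kappa z-\Lambda$. If $y<1$, Proposition 4 gives $\Lambda\le Dyz$, and

$$\tfrac{29}{40}F(y)+\tfrac{11}{40}\Big(\kappa-\frac\Lambda z\Big)\ge\tfrac{29}{40}(0.6206+0.0615y)+\tfrac{11}{40}(0.7293-0.1623y)>0.6504 .$$

If $y=1$, then $F(1)=1-e^{-6/5}>0.698$ and $\kappa-\Lambda/z\ge\kappa-d_2-d_3>0.54$. The same combination then exceeds $0.654$.

Multiply by $zT_{uv}$ and sum over the links. By (1),

$$
\tfrac{29}{40}\,\mathbb E[\mathtt{IND}]+\tfrac{11}{40}\,\mathbb E\,C\ \ge\ 0.6504\,Z .
\tag{6}
$$

The theorem follows because $\mathtt{PAIR}\ge C$. ∎

### A.2 Proof of Theorem 2

We may assume $\mathtt{OPT}>0$. Fix $L=10^4$.

**Proposition 5.** *In either version of the problem, one can compute in polynomial time a list of feasible duration vectors with two properties.*

1. *Each vector has at most $n^2$ entries, all in $\{\gamma,2\gamma,\dots,2L^3\gamma\}$ for some rational $\gamma>0$.*
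2. *Some vector in the list admits a schedule with throughput at least $(1-4/L)\,\mathtt{OPT}$.*

*Proof.* In any schedule, the matrix $\sum_j\alpha_jP_j$ has equal row and column sums. The Birkhoff–von Neumann procedure rewrites it using at most $n^2$ permutations and the same total duration, with integer coefficients if the matrix is integral. So an optimal schedule exists with $k\le n^2$ positive durations. By lengthening one of them, we may assume that they sum to $A=W-k\delta$.

For real durations, modify this schedule in four steps.

1. Round each duration up to a multiple of $A/(kL)$. The total is now at most $(1+1/L)A$.
2. Cut each configuration into pieces of length $AL/k$, with possibly one shorter piece. This adds $s\le(1+1/L)k/L\le2k/L$ configurations.
3. Attribute the traffic delivered on each link to the configurations serving it, giving none more than its duration. Delete the $s$ configurations with the smallest total attribution. At least a fraction $k/(k+s)\ge1-2/L$ of the throughput remains.
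4. Multiply all durations by $L/(L+1)$. At least this fraction of the throughput remains.

The result has $k$ configurations, total duration at most $A$, and throughput at least $(1-3/L)\mathtt{OPT}$. Its durations lie in $\{\gamma,\dots,L^2\gamma\}$, where $\gamma=A/(k(L+1))$.

In the integer version there are two cases. If $\gamma\ge L$, proceed as above and then replace the unit $\gamma$ by $\lfloor\gamma\rfloor$. This loses at most another $1/L$ fraction. If $\gamma<L$, then $A\le2L^2k$. Omit steps 1 and 4, cut at length $2L^3$ in step 2, and use the unit $1$. Then $s\le k/L$, and step 3 applies as before.

In each case the unit is determined by $k$ and the input. For every $k\le n^2$ with $W-k\delta>0$, list all nonincreasing $k$-tuples of the allowed multiples whose sum is at most $W-k\delta$. There are at most $(k+1)^{2L^3}$ of them. ∎

**Proposition 6.** *For each listed vector, a fractional schedule of maximum value, with supports of polynomial size, can be computed in polynomial time.*

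*Proof.* Let the distinct durations be $\beta_1,\dots,\beta_r$, with multiplicities $\mathbf k=(k_1,\dots,k_r)$. Here $r$ is bounded by a constant. The *profile* of an itinerary records the number $N_{v,i}$ of slots of duration $\beta_i$ given to each output $v$. The value of an itinerary to input $u$ depends only on its profile.

For each $u$, form an acyclic graph with nodes $(v,\mathbf m)$, where $0\le v\le n$ and $\mathbf m$ is an integer vector with $\mathbf 0\le\mathbf m\le\mathbf k$. For $\mathbf N\ge\mathbf 0$, an arc from $(v-1,\mathbf m)$ to $(v,\mathbf m+\mathbf N)$ has value $\min(T_{uv},\sum_i\beta_iN_i)$. The graph has polynomial size, and its paths from $(0,\mathbf 0)$ to $(n,\mathbf k)$ are exactly the profiles.

Choose a unit flow in each graph to maximize the total value, subject to

$$\sum_u\mathbb E_u[N_{v,i}]=k_i\qquad\text{for all }v,i .$$

The expectations are linear in the flows, so this is a linear program of polynomial size. Every fractional schedule gives a feasible solution of the same value.

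Conversely, decompose each optimal flow into polynomially many paths, and pick an itinerary for each path. Within each class of equal durations, apply a uniformly random cyclic shift to the slots. This preserves the value and multiplies the support size by at most $k^r$. A slot $j$ of class $i$ now has $x_j(u,v)=\mathbb E_u[N_{v,i}]/k_i$, so $x_j$ is doubly stochastic. ∎

*Proof of Theorem 2.* We first derandomize the two roundings.

For independent rounding, fix $P_1,\dots,P_k$ in turn, each time maximizing the conditional expected throughput. Each slot has at most $n^2$ candidates. The service time of a link takes at most $2L^3k+1$ values, so its conditional distribution can be computed by convolution. We obtain throughput at least $\mathbb E[\mathtt{IND}]$.

For paired rounding, try both partitions. Fix the itineraries in turn, each time maximizing the conditional expectation of $C$. As in Proposition 3, this expectation is a sum of integrals over $t$ of $\mathbb E\min(N,|B|)$, halved on some intervals. The integrands change only at the polynomially many possible weights and durations. They are determined by $\Pr[N=0]$ and $\Pr[N=1]$, which are computable because $N$ is a sum of independent terms. Finally, in each two-slot block, choose the assignment of the two matchings that gives more credit. We obtain throughput at least $\mathbb E\,C$.

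By (6), the better of the two schedules has throughput at least $0.6504\,Z$. By Propositions 5 and 6, some listed vector has $Z\ge0.9996\,\mathtt{OPT}$. Since $0.6504\cdot0.9996>0.65$, the theorem follows. ∎

## Appendix B: Hardness – Proof of Theorem 3

An instance of bounded three-dimensional matching has disjoint sets $X,Y,Z$ of size $m$ and a family of $N$ triples in $X\times Y\times Z$. Each element lies in at most three triples. We use the following theorem of Petrank [14]: *for some $\epsilon_0>0$, it is NP-hard to distinguish instances with $m$ disjoint triples from instances with at most $(1-\epsilon_0)m$ disjoint triples.* We may assume that every element lies in some triple.

**Construction.** Call a link *heavy* if its demand is $2$ and *light* if its demand is $1$. All unlisted demands are $0$. Let $\deg z$ be the number of triples containing $z\in Z$.

Create the following ports:

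- an input for each $x\in X$ and an output for each $y\in Y$;
- an input $a_\tau$ and an output $b_\tau$ for each triple $\tau$;
- inputs $s_{z,i}$ and outputs $r_{z,i}$ for each $z\in Z$ and $1\le i<\deg z$.

For each $\tau=(x,y,z)$, add the heavy links $xb_\tau$, $a_\tau y$ and $a_\tau b_\tau$. Also add the light links $s_{z,i}b_\tau$ and $a_\tau r_{z,i}$ for all $i<\deg z$.

Add a mirror copy of this graph with inputs and outputs exchanged, and write $v'$ for the copy of $v$. Join each $s_{z,i}$ and each $r_{z,i}$ to its copy by a heavy link. Join each $v\in X\cup Y$ to its copy by a path $v,c_v,c_v',v'$ through two new ports, with links light, heavy, light.

Each side has $n=4N+2m\le14m$ ports. Set $\delta=4$ and $W=11$.

**Completeness.** Suppose that $m$ disjoint triples exist, and call them *chosen*.

The first configuration has duration $2$. It uses $xb_\tau$ and $a_\tau y$ for the chosen triples, and $a_\tau b_\tau$ for the others. It also uses the mirror images of these links and all heavy joining links.

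The second configuration has duration $1$. It uses $a_\tau b_\tau$ for the chosen triples. For the $i$th unchosen triple $\tau$ containing $z$, it uses $s_{z,i}b_\tau$ and $a_\tau r_{z,i}$. It also uses the mirror images and all light joining links.

These are disjoint perfect matchings, and the first uses only heavy links. The schedule is feasible and has throughput $3n$.

**Soundness.** Suppose that a schedule has throughput at least $(3-\eta)n$, where $0<\eta\le1/28$. One configuration delivers at most $2n$, and three do not fit in the window. So there are exactly two. After lengthening and reordering them, we may take their durations to be $3-\beta$ and $\beta$, with $0\le\beta\le\frac32$.

Each port carries at most $3$ units. The shortfalls from $3$, summed over all $2n$ ports, are at most $2\eta n$.

Call a port *good* if its first link is heavy and its second link is a different link of positive demand. Otherwise call it *bad*. A bad port carries at most

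$$\max(2,1+\beta)\le3-|\beta-1| .$$

Each of the $4m$ ports $c_v,c'_v$ has one heavy link and one light link. If such a port is good, it carries $\min(2,3-\beta)+\min(1,\beta)=3-|\beta-1|$. So all $4m$ of these ports fall short by at least $|\beta-1|$. This gives $4m|\beta-1|\le2\eta n$, and hence $|\beta-1|\le7\eta\le\frac14$.

Every bad port therefore falls short by at least $\frac34$. So there are at most $\frac83\eta n\le38\eta m$ bad ports.

Call $z\in Z$ *clean* if $a_\tau$, $b_\tau$ and $c_x$ are good for every triple $\tau=(x,y,z)$. A bad port spoils at most three elements of $Z$, so at least $(1-114\eta)m$ elements are clean.

Let $z$ be clean. For each $\tau=(x,y,z)$, the second configuration joins $x$ to $c_x$. Hence it joins $b_\tau$ to $a_\tau$ or to one of the $\deg z-1$ ports $s_{z,i}$. By the pigeonhole principle, it contains $a_\tau b_\tau$ for some such $\tau$. Both $a_\tau$ and $b_\tau$ are good, so the first configuration contains $xb_\tau$ and $a_\tau y$.

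Select one such triple for every clean $z$. The selected triples are disjoint, because the first configuration is a matching. We have found at least $(1-114\eta)m$ disjoint triples.

Take $\eta=\min(1/28,\epsilon_0/115)$. It is then NP-hard to distinguish $\mathtt{OPT}=3n$ from $\mathtt{OPT}<(3-\eta)n$. Completeness used integer durations and soundness allowed real ones, so the theorem holds in both versions with $\rho=1-\eta/3$. ∎
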